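# Aggregation for All Targets at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted cross-validation selects the best of several regression procedures under one weighted $L_2$ loss, and its choice may be poor under another weight. We ask whether a single estimator can match the best candidate under every weight in a large family. We construct such an estimator. Its oracle inequality has leading constant one, holds for all weights simultaneously, and requires only a bounded regression function and bounded error variances.

The price of leaving the target unspecified is the *square* of an entropy integral of the root weights. This is minimax optimal up to logarithms for every norm ball of root weights and every family of regions. For root weights of Hölder smoothness $\beta\ne d/2$ in dimension $d$, the exact order is $n^{-\min(1,2\beta/d)}$. An infinite-dimensional family of targets can therefore cost no more, in order, than a single target. For kernel families we give a polynomial-time estimator with a dimension-free guarantee. For smooth weights bounded away from zero we find a different exact rate, which is parametric as soon as $\beta>d/4$.

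## 1 Introduction

Cross-validation and aggregation both use held-out data to perform as well as the best of several regression procedures. For a single loss the theory is well developed. Yang (2007) gave conditions for consistent selection. Combining $m$ candidates costs a remainder of order $(\log m)/n$, and this is optimal (Yang, 2001; Tsybakov, 2003; Lecué and Rigollet, 2014).

The best candidate, however, usually depends on where accuracy is measured. Yang (2008) studied selection near a point. Zhang, Ding and Yang (2021) introduced targeted cross-validation (TCV) for a general weight function and proved its consistency. They also observed that a candidate selected for a region can have poor global performance. Their method requires the user to commit to one target, as does model averaging under a given covariate shift (Zhang, Xie and Zhang, 2026).

Finitely many targets can be served together. The theory of specialist experts (Freund et al., 1997; Blum and Mansour, 2007; Chernov and Vovk, 2009) yields a remainder of order $\log(mG)/n$ for $G$ weights under squared loss. Multi-group learning gives square-root rates for general bounded losses (Rothblum and Yona, 2021; Tosh and Hsu, 2022). Families of weights also appear in Kim et al. (2022), who estimate means, and in Agarwal and Zhang (2022), who seek the member of a model with the smallest worst-case regret.

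For a nonparametric family of weights, discretizing and applying the finite-family bounds gives slow rates. For smoothness $\beta$ in dimension $d$, the specialist bound applied to a net gives $n^{-\beta/(\beta+d)}$. To our knowledge, the optimal rate has not been determined. We show that it is much faster, and even faster than the rate $n^{-2\beta/(2\beta+d)}$ for estimating one function of the same smoothness. The table summarizes the results for a fixed number of candidates.

| Family of weights $W$ | Minimax price |
|---|---|
| $h^2$, $h$ in any norm ball | $\sup_\gamma \gamma^2\min\{1,\mathrm{fat}(\gamma)/n\}$, up to $\log^4 n$ |
| $h^2$, $h$ Hölder, $\beta\neq d/2$ | $n^{-\min(1,\,2\beta/d)}$ |
| $h^2$, $h$ in a kernel unit ball | at most $(\log n)/n$, with equality for some kernels |
| $2+h$, $h$ Hölder | $n^{-1}$ if $\beta>d/4$, and $n^{-2\beta/(d-2\beta)}$ if $\beta<d/4$ |

The proofs build on several known ideas. We choose predictions by defensive forecasting (Vovk, Takemura and Shafer, 2005) and handle heavy tails with the influence function of Catoni (2012). Chaining inside an online algorithm appears in Gaillard and Gerchinovitz (2015), where it is applied to the candidates. Chaining a square root in the supremum norm underlies the optimistic rates of Srebro, Sridharan and Tewari (2010). Second-order online-to-batch conversion is due to Wintenberger (2017), and matrix exponential weights to Tsuda, Rätsch and Warmuth (2005). Our main new step is to split each weight into thin layers and let the curvature of the whole weighted loss pay for very large learning rates on those layers.

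Section 2 states the problem, and Section 3 defines the price of an unspecified target. Section 4 gives the method and the results. Section 5 treats examples, and Section 6 concludes. The proofs are in Sections 7–10.

## 2 Problem

We observe $n$ i.i.d. pairs from the model $Y=f(X)+\varepsilon$, where $X\in\mathcal S$ has law $P_X$ and $E(\varepsilon\mid X)=0$. For an integrable weight $W\ge0$, put
$$\|g\|_W^2=\int Wg^2\,dP_X,\qquad S_W=\sup_x W(x).$$
We write $\|g\|$ when $W\equiv1$, and integrals are with respect to $P_X$ unless stated otherwise. Our oracle inequalities are homogeneous in $W$, so we do not impose the normalization $\int W=1$.

**Condition 1 (Error variances).** $E(\varepsilon^2\mid X)\le\bar\sigma^2$ almost surely.

**Condition 2 (Bounded regression function).** $|f|\le A$.

The constants are known, and we set $V=\bar\sigma^2+4A^2$. The data are split into a training set of size $n_1$ and a test set of size $n_2\le n_1$. Arbitrary procedures $\delta_1,\dots,\delta_m$ are fitted on the training set. Let $f_1,\dots,f_m$ be the fits clipped to $[-A,A]$. Clipping cannot increase any weighted loss.

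The number $m$, the procedures and the distribution may all depend on $n$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

We seek one estimator $\hat f$ for which
$$\|f-\hat f\|_W^2-\min_j\|f-f_j\|_W^2$$
is small for many weights at once. The minimizing $j$ depends on $W$.

## 3 The Price of an Unspecified Target

### 3.1 Definition of the price

Take the candidates $f_1\equiv1$ and $f_2\equiv-1$. If $f=1$ on half of the domain and $f=-1$ on the other half, every average with constant coefficients fails on one of the halves. Selecting a candidate separately at each $x$ is also inadequate. With a one-point design and $f=\pm n^{-1/2}$, it incurs an excess loss of order $n^{-1/2}$. A good estimator must therefore mix the candidates with coefficients that depend on $x$.

**Definition 1 (Minimax price).** For a family $\mathcal W$ of weights, let
$$\psi_n(\mathcal W)=\sup_{P_X,f_1,f_2}\ \inf_{\hat f}\ \sup_{f}\ \sup_{W\in\mathcal W}\Big\{E\|f-\hat f\|_W^2-\min_{j=1,2}\|f-f_j\|_W^2\Big\}.$$
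Here $f,f_1,f_2$ are fixed functions bounded by one, and the errors are standard normal. The estimator may use $P_X$, $f_1$, $f_2$ and all $n$ observations.

### 3.2 Complexity of the root weights

The relevant geometry is that of $\sqrt W$. Let $\mathcal H$ be a class of functions from $\mathcal S$ to $[-1,1]$, and put $\mathcal H^2=\{h^2:h\in\mathcal H\}$. We assume the usual measurability condition of permissibility (Pollard, 1984).

**Definition 2 (Entropy sum).** Let $H(\gamma)$ be the smallest number with the following property. For any $2n_2$ points, some subset of $\mathcal H$ with at most $e^{H(\gamma)}$ elements approximates every $h\in\mathcal H$ within $\gamma$ at all of these points. With $\gamma_k=2^{-k}$ and $H_k=H(\gamma_k/16)$, define
$$D=\min_{1\le K\le n}\Big\{\gamma_K+\frac1{\sqrt{n_2}}\sum_{k=1}^K\gamma_k\sqrt{H_k}\Big\}.\tag{1}$$

This is the dyadic form of Dudley's entropy integral.

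**Definition 3 (Shattering rate).** Points $x_1,\dots,x_q$ are $\gamma$-shattered if there are numbers $l_i$ such that, for each $\sigma\in\{-1,1\}^q$, some $h\in\mathcal H$ satisfies $\sigma_i(h(x_i)-l_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}(\gamma)$ be the supremum of such $q$, and let
$$\rho_n(\mathcal H)=\sup_{0<\gamma\le1}\gamma^2\min\{1,\mathrm{fat}(\gamma)/n\}.$$

## 4 Method and Main Result

### 4.1 Layered aggregation

Let $K$ attain the minimum in (1). For $k\le K$, choose $\mathcal H_k\subset\mathcal H$ with $|\mathcal H_k|\le e^{H_k}$ that approximates $\mathcal H$ within $\gamma_k/16$ at the first $n_2$ training covariates.

**Layers.** For each sequence $(h_1,\dots,h_K)\in\mathcal H_1\times\dots\times\mathcal H_K$, put $u_0=0$ and
$$u_k=u_{k-1}+\min\big\{2\gamma_k,\ (|h_k|-\gamma_k/2-u_{k-1})_+\big\},\qquad w_k=u_k^2-u_{k-1}^2 .$$
The layer $w_k$ depends only on $h_1,\dots,h_k$. Since $0\le u_k-u_{k-1}\le2\gamma_k$,
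$$\sum_{k=1}^K w_k=u_K^2,\qquad 0\le w_k\le4\gamma_ku_K.\tag{2}$$

**Learning rates.** Define
$$L_k=k+\log m+\sum_{l\le k}H_l,\qquad \Gamma=\sum_{k\le K}\gamma_k\sqrt{L_k},\qquad \eta_k=\frac{1+\sqrt{L_k}/\Gamma}{256\,V\gamma_k}.$$
An index $a=(k,h_1,\dots,h_k,j)$ specifies a layer and a candidate. Give it the initial mass $M_a(0)=e^{-L_k}$. These masses sum to at most one. Put
$$s_a(x,p)=\eta_k\,w_k(x)\,(f_j(x)-p).$$

**Updates.** Number the test observations $(X_t,Y_t)$, $t=1,\dots,n_2$, and let $\chi(z)=1+z+z^2/2$. At step $t$, let $p_t(x)$ be the smallest solution $p\in[\min_jf_j(x),\max_jf_j(x)]$ of
$$\sum_aM_a(t-1)\,s_a(x,p)\,e^{-Vs_a(x,p)^2/2}=0.\tag{3}$$
A solution exists because the left side is continuous, nonnegative at the left endpoint, and nonpositive at the right endpoint. With $s=s_a(X_t,p_t(X_t))$, update
$$M_a(t)=M_a(t-1)\,\chi\big(s\,(Y_t-p_t(X_t))\big)\,e^{-Vs^2/2}.$$

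The estimator is $\hat f=n_2^{-1}\sum_tp_t$. At each $x$ it is a convex combination of the candidates. It uses neither $P_X$ nor a confidence level.

### 4.2 The main theorem

**Theorem 1 (Simultaneous oracle inequality).** Assume Conditions 1 and 2, and let $0<\delta<1$. With probability at least $1-\delta$, the following holds for all weights $W$, all $j\le m$, all $h\in\mathcal H$ and all $\lambda\ge0$:
$$\|f-\hat f\|_W^2+\tfrac18\|f_j-\hat f\|_W^2\le\|f-f_j\|_W^2+CV\Big\{\lambda^2\Big(D^2+\frac{\log(2m/\delta)}{n_2}\Big)+\big\|\sqrt W-\lambda|h|\big\|^2\Big\}.$$
In particular, on the same event,
$$\sup_{W\in\mathcal H^2}\Big\{\|f-\hat f\|_W^2-\min_j\|f-f_j\|_W^2\Big\}\le CV\Big(D^2+\frac{\log(2m/\delta)}{n_2}\Big).$$

The proof is in Section 7. The term $(\log m)/n_2$ is needed already for $W\equiv1$ (Tsybakov, 2003). The whole family of targets adds only $D^2$, whereas uniform convergence of the weighted validation errors would suggest $D$. No candidate needs to be close to $f$.

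Because the inequality is simultaneous, $W$ may be chosen after seeing the data. The last term covers weights outside the family at the cost of a squared Hellinger-type distance.

### 4.3 Optimality

**Theorem 2 (The price of a family of targets).** Suppose that one of the following holds:

- **(i)** $\mathcal H$ is convex and symmetric, with $\sup_{h,x}|h(x)|=1$.
- **(ii)** $\mathcal H$ consists of indicator functions and has at least two elements.

Then, for $n\ge2$,
$$\tfrac1{16}\,\rho_n(\mathcal H)\le\psi_n(\mathcal H^2)\le C\rho_n(\mathcal H)\log^4 n .$$
The upper bound is attained by layered aggregation.

The theorem applies to each individual class. For smoothness classes the logarithms disappear. Let $\mathcal H_\beta$ consist of the functions on $[0,1]^d$ whose derivatives of order at most $r=\lceil\beta\rceil-1$ are bounded by one, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant one.

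**Corollary 1 (Smooth root weights).** If $\beta\ne d/2$, then
$$\psi_n(\mathcal H_\beta^2)\asymp n^{-\min(1,\,2\beta/d)},$$
with constants depending on $\beta$ and $d$.

In general, at least one logarithm must remain in Theorem 2.

**Proposition 1 (A necessary logarithm).** Let $q=\lfloor\sqrt n\rfloor\ge3$. If $\mathcal W$ contains the constant $1$ and the indicators of $q$ distinct points, then $\psi_n(\mathcal W)\ge\log(q/2)/(16n)$.

For example, the closed subintervals of $[0,1]$ have $\rho_n\asymp1/n$ and price of order $(\log n)/n$. These three results are proved in Section 8.

### 4.4 A polynomial-time method for kernel families

Layered aggregation enumerates nets and can be expensive. When the root weights lie in a reproducing kernel Hilbert space, nets are unnecessary.

Let $\kappa$ be a measurable kernel with $\kappa(x,x)=1$, separable Hilbert space $\mathbb H$ and feature map $\phi$. Let $\Pi_x=\phi(x)\otimes\phi(x)$ and $\eta=1/(8V)$. Start from the operators $R_j(0)=0$, and define
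$$\omega_{j,t}(x)=\langle\phi(x),e^{R_j(t-1)}\phi(x)\rangle,\qquad p_t(x)=\frac{\sum_j\omega_{j,t}(x)f_j(x)}{\sum_j\omega_{j,t}(x)}.$$
With $s=\eta\,(f_j(X_t)-p_t(X_t))$, update
$$\mu_{j,t}=\chi\big(s\,(Y_t-p_t(X_t))\big)-Vs^2/2,\qquad R_j(t)=R_j(t-1)+(\log\mu_{j,t})\,\Pi_{X_t}.$$
Put $\hat f=n_2^{-1}\sum_tp_t$. Each $R_j(t)$ acts on the span of at most $n_2$ features, so $\hat f(x)$ can be computed from kernel values in polynomial time.

**Theorem 3 (Kernel families).** Assume Conditions 1 and 2. With probability at least $1-\delta$, for all weights $W$,
$$\|f-\hat f\|_W^2\le\min_j\|f-f_j\|_W^2+\inf_{h\in\mathbb H}\Big\{\frac{32V\log(4mn_2/\delta)}{n_2}\,\|h\|_{\mathbb H}^2+136A^2\big\|\sqrt W-|h|\big\|^2\Big\}.$$

The proof is in Section 9. Neither the dimension nor the eigenvalues of the kernel enter the bound.

The factor $\log n_2$ cannot be removed. For $\kappa(x,x')=(1+\mathbf 1\{x=x'\})/2$ on the integers, the unit ball contains the constant $2^{-1/2}$ and $2^{-1/2}$ times each point indicator, so Proposition 1 applies.

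### 4.5 Weights bounded away from zero

The families in Theorem 2 contain targets that ignore parts of the domain. A covariate shift with a density ratio bounded above and below ignores no part of it. This changes the rate.

**Theorem 4 (Smooth positive weights).** Let $\mathcal W_\beta=\{2+h:h\in\mathcal H_\beta\}$. With constants depending on $\beta$ and $d$,
$$\psi_n(\mathcal W_\beta)\asymp\begin{cases}n^{-1},&\beta>d/4,\\ n^{-2\beta/(d-2\beta)},&\beta<d/4.\end{cases}$$

The proof is in Section 10. Fine oscillations of $W$ can favor a candidate only if the residual has a matching component. A heavily shrunken estimate of that component lowers the loss under all positive weights at once, and this gain offsets the candidate's advantage. The resulting estimator uses $P_X$ and may leave the range of the candidates. The threshold $d/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988), although the rate below it is different.

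## 5 Examples

We revisit the three kinds of weights proposed by Zhang, Ding and Yang (2021).

**Example 1 (Regions).** Let $\mathcal H$ be the indicators of a family of regions with VC dimension $v\ge1$. Sauer's lemma gives $D^2\le Cv\log(2n_2)/n_2$. For $W=\mathbf 1_B/P_X(B)$, take $\lambda^2=S_W$ in Theorem 1. Simultaneously for all regions $B$ of positive probability, the remainder is at most
$$CV\,S_W\,\frac{v\log(2n_2)+\log(2m/\delta)}{n_2}.$$
The effective test size $n_2/S_W$ is the one that governs TCV. If the family includes the whole domain, the same estimator also matches the globally best candidate.

**Example 2 (Conditional variances).** Let $W=1/\sigma^2$, where the conditional variance $\sigma^2(x)$ is unknown. If $1/\sigma\in\lambda\mathcal H_\beta$ with $\beta>d/2$, the remainder is of order $V\lambda^2\log(2m/\delta)/n_2$. The variance function is never estimated.

**Example 3 (Single points).** Let $W_{x^*}$ be proportional to $\exp(-|x-x^*|^2/b^2)$, and use the kernel $\exp(-|x-x'|^2/(2b^2))$. Then $\|\sqrt{W_{x^*}}\|_{\mathbb H}^2=S_{W_{x^*}}$. Theorem 3 gives the remainder
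$$32V\,S_{W_{x^*}}\,\frac{\log(4mn_2/\delta)}{n_2}$$
for all centers $x^*$ at once, in any dimension.

## 6 Concluding Remarks

Even when no candidate is uniformly best, one estimator can be nearly as good as the best candidate under every weight in a rich family. For norm balls and families of regions, the shattering function determines the price up to logarithms. For the two smoothness models considered here, we have found its exact order away from the critical smoothness.

Our results concern loss rather than identification of the best candidate, and the comparison is with candidates fitted on the training set. We have not determined the best power of the logarithm in Theorem 2, or the exact rates at $\beta=d/2$ and $\beta=d/4$. We also do not know whether the rate in Theorem 4 is attainable when $P_X$ is unknown.

## 7 Proof of the Main Theorem

For a function $p$ with $|p|\le A$, define
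$$Q_j(p)=2(f-p)(f_j-p)-\tfrac34(f_j-p)^2 .$$
This is pointwise convex in $p$. We use the elementary facts $\chi\ge1/2$ and $\chi(z)\chi(-z)=1+z^4/4\ge1$.

**Lemma 1 (Change of weight).** For $|p|\le A$, any weight $W$ and any bounded $v\ge0$,
$$\|f-p\|_W^2+\tfrac18\|f_j-p\|_W^2-\|f-f_j\|_W^2\le\int v^2Q_j(p)+136A^2\|\sqrt W-v\|^2 .$$

*Proof.* Write $u=\sqrt W$, $g=f_j-p$ and $Q=Q_j(p)$. The left side equals $\int u^2(Q-g^2/8)$. Since $Q=2g\,(f-\tfrac58p-\tfrac38f_j)$, we have $|Q|\le4A|g|\le8A^2$. Using $u^2-v^2=2u(u-v)-(u-v)^2$, we obtain
$$(u^2-v^2)Q-\tfrac18u^2g^2\le8A\,|ug|\,|u-v|-\tfrac18u^2g^2+8A^2(u-v)^2\le136A^2(u-v)^2 .$$
Integrating proves the lemma. ∎

**Lemma 2 (Layered weights).** Conditionally on the training data, with probability at least $1-\delta$, every $j$ and every sequence $(h_1,\dots,h_K)$ satisfy
$$\int u_K^2\,Q_j(\hat f)\le1024\,V\,\frac{\Gamma^2+\log(1/\delta)}{n_2}.$$

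*Proof.* All expectations are conditional on the training data. For an index $a$ with level $k$ and candidate $j$, abbreviate at step $t$
$$e=f-p_t,\qquad g=f_j-p_t,\qquad s=\eta_kw_kg,$$
all evaluated at $X_t$. Let $z=s\,(Y_t-p_t(X_t))$. Given $X_t$ and the past, $Ez=se$ and $Ez^2\le Vs^2$.

*Step 1: the total mass.* Given $X_t$ and the past,
$$E\big[\chi(z)e^{-Vs^2/2}\big]\le(1+se+Vs^2/2)\exp(-Vs^2/2)\le1+se\exp(-Vs^2/2).$$
Multiply by $M_a(t-1)$ and sum over $a$. The residual $f-p_t$ does not depend on $a$, so the last terms cancel by (3). Hence $S=\sum_aM_a(n_2)$ satisfies $ES\le1$. Since $M_a(n_2)\le S$, every $a$ satisfies
$$\sum_t\{\log\chi(z)-Vs^2/2\}\le L_k+\log S.\tag{4}$$

*Step 2: a ghost sample.* Let $X_1',\dots,X_{n_2}'$ be independent draws from $P_X$, independent of the data. A prime denotes evaluation at $X_t'$. Put
$$b=\eta_kw_k\,(eg-g^2/4)=s\,(e-g/4).$$
Since $e-g/4=f-\frac34p_t-\frac14f_j$, we have $b^2\le Vs^2$. Define
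$$Z_{a,t}=b'-\log\chi(z)+\tfrac14\eta_kw_kg^2-\tfrac32Vs^2-Vs'^2 .$$

Given $X_t$, $X_t'$ and the past,
$$E[1/\chi(z)]\le E\chi(-z)\le\exp(-se+Vs^2/2).$$
Also $se=b+\eta_kw_kg^2/4$. With $\Delta=b'-b$, it follows that
$$E[\exp Z_{a,t}\mid X_t,X_t',\text{past}]\le\exp(\Delta-Vs^2-Vs'^2)\le\exp(\Delta-\Delta^2/2).$$
Given the past, $\Delta$ is symmetric. As in de la Peña (1999), the right side therefore has conditional mean $E[\cosh(\Delta)\exp(-\Delta^2/2)]\le1$.

Thus $T=\sum_aM_a(0)\exp(\sum_tZ_{a,t})$ satisfies $ET\le1$, and $\sum_tZ_{a,t}\le L_k+\log T$ for every $a$. Adding (4) and dividing by $\eta_k$ gives
$$\sum_t\Big\{w_k'\big(e'g'-\tfrac14g'^2\big)-V\eta_kw_k'^2g'^2+\big(\tfrac14w_k-2V\eta_kw_k^2\big)g^2\Big\}\le\frac{2L_k+\log(ST)}{\eta_k}.\tag{5}$$

*Step 3: summing the layers.* The definition of $\eta_k$ gives
$$\sum_kV\eta_k\gamma_k^2\le\frac1{128},\qquad\sum_k\frac{L_k}{\eta_k}\le256V\Gamma^2,\qquad\sum_k\frac1{\eta_k}\le256V.$$
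By (2), $\sum_kw_k=u_K^2$ and $\sum_kV\eta_kw_k^2\le u_K^2/8$.

Fix $j$ and a sequence $(h_1,\dots,h_K)$, and sum (5) over its $K$ layers. The unprimed terms have a nonnegative sum and can be dropped. The primed terms sum to at least $u_K'^2(e'g'-\frac38g'^2)$. Therefore
$$\frac12\sum_t\big(u_K^2\,Q_j(p_t)\big)(X_t')\le512V\Gamma^2+\log(ST)\sum_k\eta_k^{-1}.$$

Integrate out the ghost sample, and let $\bar T=E(T\mid\text{data})$. Jensen's inequality gives
$$\frac12\sum_t\int u_K^2\,Q_j(p_t)\le512V\Gamma^2+\log(S\bar T)\sum_k\eta_k^{-1}.$$
The variables $S$ and $\bar T$ do not depend on $j$ or on the sequence. By the Cauchy–Schwarz inequality, $E\sqrt{S\bar T}\le1$. Hence $\log(S\bar T)\le2\log(1/\delta)$ with probability at least $1-\delta$. Convexity of $Q_j$ completes the proof. ∎

**Lemma 3 (Approximation).** With probability at least $1-\delta$, every $h\in\mathcal H$ has a sequence $(h_1,\dots,h_K)$ for which
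$$\big\||h|-u_K\big\|^2\le\gamma_K^2+128\,\frac{\Gamma^2+\log(1/\delta)}{n_2}.$$

*Proof.* Put $\epsilon_k=8\{H_k+k+\log(1/\delta)\}/n_2$. Call a pair $h,\tilde h\in\mathcal H$ *bad at level $k$* if both of the following hold:

- $|h-\tilde h|\le\gamma_k/16$ at the first $n_2$ training covariates;
- $P_X(|h-\tilde h|>\gamma_k/2)>\epsilon_k$.

We bound the probability of a bad pair by the double-sample argument. Draw $n_2$ further covariates. Since $n_2\epsilon_k\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, a given bad pair differs by more than $\gamma_k/2$ at $n_2\epsilon_k/2$ or more of the new points.

Replace the pair by its approximants in a $\gamma_k/16$-net of the pooled sample. The set where these approximants differ by more than $\gamma_k/4$ contains no old point and at least $n_2\epsilon_k/2$ new points. Under independent random swaps of old and new points, this has probability at most $2^{-n_2\epsilon_k/2}$ for each of the at most $e^{2H_k}$ pairs in the net. A bad pair therefore exists at some level with probability at most
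$$\sum_k2e^{2H_k}\,2^{-n_2\epsilon_k/2}\le\delta.$$

Suppose there is no bad pair. Given $h$, choose $h_k\in\mathcal H_k$ within $\gamma_k/16$ of $h$ at those training covariates. Then $B_k=\{|h-h_k|>\gamma_k/2\}$ has probability at most $\epsilon_k$.

We claim that $0\le|h|-u_k\le\gamma_k$ outside $B_1\cup\dots\cup B_k$. This is true for $k=0$. For the inductive step, note that $y=|h_k|-\gamma_k/2$ lies in $[\,|h|-\gamma_k,|h|\,]$ outside $B_k$. Also $y-u_{k-1}\le\gamma_{k-1}=2\gamma_k$. Hence $u_k=\max(u_{k-1},y)$, which proves the claim.

If $k$ is the first level with $x\in B_k$, then both $|h(x)|$ and $u_K(x)$ lie in $[u_{k-1}(x),u_{k-1}(x)+4\gamma_k]$. Consequently,
$$\big\||h|-u_K\big\|^2\le\gamma_K^2+16\sum_k\gamma_k^2\epsilon_k .$$
The lemma follows from $\sum_k\gamma_k^2(H_k+k)\le\sum_k\gamma_k^2L_k\le\Gamma^2$. ∎

**Completion of the proof.** By subadditivity of the square root,
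$$\Gamma\le2+\sqrt{\log m}+2\sum_{k\le K}\gamma_k\sqrt{H_k}.$$
Hence $\gamma_K^2+\Gamma^2/n_2\le C\{D^2+\log(2m)/n_2\}$.

Apply Lemmas 2 and 3 with $\delta/2$ each. On the intersection of the two events, apply Lemma 1 with $p=\hat f$ and $v=\lambda u_K$, where $u_K$ approximates $|h|$ as in Lemma 3. The bound
$$\|\sqrt W-v\|^2\le2\big\|\sqrt W-\lambda|h|\big\|^2+2\lambda^2\big\||h|-u_K\big\|^2$$
then gives Theorem 1. ∎

## 8 Proofs of Theorem 2, Corollary 1 and Proposition 1

**Lemma 4 (Interpolation).** Let $\mathcal H$ be convex and symmetric, and suppose it $\gamma$-shatters $x_1,\dots,x_q$. Then every vector in $[-\gamma,\gamma]^q$ is the restriction to these points of a member of $\mathcal H$.

*Proof.* Let $h_\sigma$ realize the pattern $\sigma$. The restriction $y_\sigma$ of $(h_\sigma-h_{-\sigma})/2\in\mathcal H$ satisfies $\sigma_iy_{\sigma,i}\ge\gamma$ for all $i$. Thus $\max_\sigma\langle z,y_\sigma\rangle\ge\gamma\sum_i|z_i|$ for every $z\in\mathbb R^q$. By separation, the convex hull of the $y_\sigma$ contains the cube. ∎

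**Lower bound in Theorem 2.** Take $q\le n$ points that are $\gamma$-shattered. Let $P_X$ be uniform on them, and put $\tau^2=q/(4n)$. The candidates are the constants $\pm\tau$. Let $f(x_i)=\tau\sigma_i$, with independent uniform signs $\sigma_i$.

Changing one sign changes the law of the data by Kullback–Leibler divergence $2n\tau^2/q=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $(p-\tau)^2+(p+\tau)^2\ge2\tau^2$, every estimator satisfies
$$E\big(\hat f(x_i)-f(x_i)\big)^2\ge\tau^2/2$$
for each $i$, on average over $\sigma$.

For each subset of the points, $\mathcal H^2$ contains a weight that is at least $\gamma^2$ on the subset and zero at the remaining points. This follows from Lemma 4 in case (i) and from the definition of shattering in case (ii).

Use the two subsets $\{\sigma_i=1\}$ and $\{\sigma_i=-1\}$. Under each of the two weights, one candidate has zero loss. The two excess risks therefore add up to at least $\gamma^2\tau^2/2$ on average over $\sigma$. Hence $\psi_n(\mathcal H^2)\ge\gamma^2q/(16n)$. Maximizing over $\gamma$ and $q$ gives the lower bound.

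**Upper bound in Theorem 2.** We use the covering bound of Alon et al. (1997) in the following form. If a class of $[-1,1]$-valued functions on at most $n$ points has no $(\gamma/8)$-shattered subset of size greater than $q$, then it has a $\gamma$-net in the supremum norm whose log-cardinality is at most $Cq\log^2(2n/\gamma)$.

Take $n_2=\lfloor n/2\rfloor$ and $K=\lceil\log_2n\rceil$. For $k\le K$,
$$H_k\le C\min\{n,\mathrm{fat}(\gamma_k/128)\}\log^2n\le Cn\rho_n\gamma_k^{-2}\log^2n .$$
Thus $D\le n^{-1}+C\sqrt{\rho_n}\,\log^2n$. In both cases of the theorem, $\rho_n\ge1/(4n)$. The estimator does not depend on $\delta$, so integrating the tail bound of Theorem 1 proves the upper bound. ∎

**Proof of Corollary 1.** Constants here depend on $\beta$ and $d$. Disjoint smooth bumps show that $\mathrm{fat}(\gamma)\ge c\gamma^{-d/\beta}$ for small $\gamma$. Theorem 2 then gives the lower bound.

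By Kolmogorov and Tikhomirov (1959), $H(\gamma)\le C\gamma^{-d/\beta}$. If $\beta>d/2$, the series in (1) converges and $D^2\le C/n$. If $\beta<d/2$, taking $\gamma_K\asymp n^{-\beta/d}$ gives $D\le Cn^{-\beta/d}$. Theorem 1 gives the upper bound. ∎

**Proof of Proposition 1.** Let $P_X$ be uniform on the $q$ points. Take the candidates $0$ and $\tau$, where $\tau^2=q\log(q/2)/(2n)\le1$. Suppose an estimator has all its excess risks at most $\tau^2/(8q)$. Let $E_i=\{\hat f(x_i)>\tau/2\}$.

Under $f=0$, the weight $W=1$ shows that $P_0(E_i)\le1/(2q)$ for some $i$. Under $f=\tau\mathbf 1_{\{x_i\}}$, the weight $\mathbf 1_{\{x_i\}}$ shows that $P_i(E_i)\ge1/2$. By data processing,
$$\mathrm{KL}(P_i\,\|\,P_0)\ge\tfrac12\log(2q)-\log2=\tfrac12\log(q/2).$$
But this divergence equals $n\tau^2/(2q)=\frac14\log(q/2)$, a contradiction. ∎

## 9 Proof of Theorem 3

Condition on the training data. At step $t$, write $e=(f-p_t)(X_t)$, $s=\eta(f_j-p_t)(X_t)$, $z=s(Y_t-p_t(X_t))$ and $\mu=\mu_{j,t}$. Then $Vs^2\le1/64$ and $|se|\le1/8$. Since $\chi\ge1/2$, we have $\mu\ge\chi(z)(1-Vs^2)>0$. Given $X_t$ and the past, it follows that
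$$E\mu\le1+se,\qquad E\mu^{-1}\le\frac{1-se+Vs^2/2}{1-Vs^2}\le1-se+2Vs^2.\tag{6}$$
For a self-adjoint operator $B$, let $\Lambda(B)=\sup_{\|h\|_{\mathbb H}\le1}\langle h,Bh\rangle\ge0$.

*Step 1: the operators $R_j$.* Let $\Phi_t=\sum_j\mathrm{tr}\{\exp R_j(t)-I\}$. Apply the Golden–Thompson inequality $\mathrm{tr}\exp(B+Z)\le\mathrm{tr}(\exp B\,\exp Z)$ on the span of the observed features. Since $\Pi_{X_t}$ is a rank-one projection,
$$\Phi_t\le\Phi_{t-1}+\sum_j\omega_{j,t}(X_t)(\mu_{j,t}-1).$$
By (6) and the definition of $p_t$, the last sum has nonpositive conditional mean. Each $R_j(t)$ has rank at most $n_2$, so $\Phi_t+mn_2$ is a nonnegative supermartingale. Moreover, $\max_j\exp\Lambda(R_j(t))\le\Phi_t+mn_2+1$. Hence
$$E\max_j\exp\Lambda(R_j(n_2))\le2mn_2.\tag{7}$$

*Step 2: passage to the population.* Define
$$G_{j,t}=E\big[(1-\mu_{j,t}^{-1})\Pi_{X_t}\mid\text{past}\big],\qquad B_j=\sum_tG_{j,t}-R_j(n_2).$$
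By (6) and $2V\eta=1/4$,
$$\langle h,G_{j,t}h\rangle\ge\frac\eta2\int h^2Q_j(p_t)\qquad\text{for all }h\in\mathbb H.\tag{8}$$

Let a tilde denote compression to a fixed finite-dimensional subspace. The operator $\tilde\Pi_{X_t}$ has rank at most one and trace $\theta_t\in[0,1]$. Convexity of $\theta\mapsto\mu^{-\theta}$ gives
$$\exp\{-(\log\mu)\tilde\Pi_{X_t}\}\preceq I+(\mu^{-1}-1)\tilde\Pi_{X_t}.$$
Since $\log B\preceq B-I$ for positive definite $B$,
$$\log E\big[\exp\{-(\log\mu)\tilde\Pi_{X_t}\}\mid\text{past}\big]\preceq-\tilde G_{j,t}.$$

For a fixed symmetric matrix $B$ and a random symmetric matrix $Z$, Lieb's theorem gives
$$E\,\mathrm{tr}\exp(B+Z)\le\mathrm{tr}\exp(B+\log E\exp Z)$$
(Tropp, 2012, Corollary 3.3). Applying this at each step yields $E\,\mathrm{tr}(\exp\tilde B_j-I)\le0$.

Next, $0\le\log\mu+\mu^{-1}-1\le\mu+\mu^{-1}-2$. Together with (6), this gives
$$-E\,\mathrm{tr}\tilde B_j=\sum_tE\big[\theta_t(\log\mu_{j,t}+\mu_{j,t}^{-1}-1)\big]\le n_2/32 .$$
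Therefore $E\,\mathrm{tr}(\exp\tilde B_j-I-\tilde B_j)\le n_2/32$.

The function $\exp x-1-x$ is nonnegative, and $\exp x\le2(\exp x-1-x)+4$. Hence $E\exp\Lambda(\tilde B_j)\le5n_2$. Letting the subspace increase to $\mathbb H$ and summing over $j$, we obtain
$$E\max_j\exp\Lambda(B_j)\le5mn_2.\tag{9}$$

*Step 3: conclusion.* By (7), (9) and the Cauchy–Schwarz inequality,
$$E\max_j\exp\Big\{\tfrac12\Lambda\Big(\sum_tG_{j,t}\Big)\Big\}\le4mn_2 .$$
So, with probability at least $1-\delta$, we have $\Lambda(\sum_tG_{j,t})\le2\log(4mn_2/\delta)$ for all $j$. On this event, (8) and convexity of $Q_j$ give
$$\int h^2Q_j(\hat f)\le\frac{32V\log(4mn_2/\delta)}{n_2}\,\|h\|_{\mathbb H}^2$$
for all $h$ and $j$. Lemma 1 with $v=|h|$ completes the proof. ∎

## 10 Proof of Theorem 4

In this section, constants depend on $\beta$ and $d$.

### 10.1 The lower bound

The argument of Section 8 with a one-point design and $W\equiv2$ gives $\psi_n(\mathcal W_\beta)\ge c/n$.

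Now let $\beta<d/4$. Let $P_X$ be uniform on $q\ge c\gamma^{-d/\beta}$ points that are $\gamma$-shattered by $\mathcal H_\beta$. By Lemma 4, for each sign vector $\sigma$ there is $W_\sigma\in\mathcal W_\beta$ with $W_\sigma(x_i)=2+\gamma\sigma_i$. Take the candidates $\pm\gamma/2$, and let $f(x_i)=\sigma_i$ with independent uniform signs.

Compare an estimator with the candidate $\gamma/2$ under $W_\sigma$, and with $-\gamma/2$ under $W_{-\sigma}$. The average of the two excess losses equals
$$\frac{\gamma^2}2+\frac2q\sum_i\big\{\hat f(x_i)^2-2\sigma_i\hat f(x_i)\big\}.$$
Each term in braces is at least $-1$. Given that $x_i$ is not sampled, its mean is nonnegative, because $\sigma_i$ is then independent of the data. The point $x_i$ is sampled with probability at most $n/q$. The expectation of the display is therefore at least $\gamma^2/2-2n/q$.

Take $\gamma=c'n^{-\beta/(d-2\beta)}$ with $c'$ so small that $\gamma^2q\ge8n$. This gives $\psi_n(\mathcal W_\beta)\ge\gamma^2/4$.

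### 10.2 The upper bound

A cube of level $k$ is a dyadic cube of side $2^{-k}$. For each cube $I$, fix a point $x_I\in I$. Let $\xi_I$ be the vector of monomials of degree at most $\lceil\beta\rceil-1$ in the coordinates that rescale $I$ to the unit cube, set to zero outside $I$. The *rescaled norm* of a function on $I$ is its Hölder-$\beta$ norm in these coordinates.

Put $\theta=2^{-\min(\beta,1)}$. For $W\in\mathcal W_\beta$ and $I$ of level $k$, the function $W-W(x_I)$ has rescaled norm at most $C\theta^k$.

We use levels $k_0\le k\le K$, where $k_0$ and $K$ are chosen below. Until then, the constants $C$ do not depend on them.

*Step 1: a coarse aggregate.* Apply Theorem 1 to half of the data, with $\mathcal H$ the indicators of the cubes of level $k_0$. Call the result $p$, and put $e=f-p$ and $g_j=f_j-p$. Let $W_0$ equal $W(x_I)$ on each cube $I$ of level $k_0$, so that $1\le W_0\le3$. Summing the oracle inequalities over the cubes shows that
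$$R=\sup_{W,j}\int W_0\big(2eg_j-\tfrac78g_j^2\big)\quad\text{satisfies}\quad ER\le C(k_0)/n .$$
From now on we condition on this half of the data.

*Step 2: corrections.* Define
$$\nu_{jI}=\int_Ig_j^2,\qquad\mu_{jI}=\int g_je\,\xi_I,\qquad b_{jk}^2=\sum_{I\text{ of level }k}\frac{|\mu_{jI}|^2}{\nu_{jI}},$$
omitting cubes with $\nu_{jI}=0$. Let $\hat\mu_{jI}$ be the average of $g_j(X)(Y-p(X))\xi_I(X)$ over the second half of the data. Put
$$\hat r_{jk}=g_j\sum_{I\text{ of level }k}\frac{\langle\hat\mu_{jI},\xi_I\rangle}{\nu_{jI}},\qquad r_{jk}=E\hat r_{jk}.$$
Since $E\hat\mu_{jI}=\mu_{jI}$ and $E|\hat\mu_{jI}-\mu_{jI}|^2\le C\nu_{jI}/n$,
$$\|r_{jk}\|\le Cb_{jk},\qquad E\|\hat r_{jk}-r_{jk}\|^2\le C2^{kd}/n.\tag{10}$$

*Step 3: a multiscale bound.* Let $\tau_k=\theta^{k_0}2^{-\beta(k-k_0)}$, so that $\tau_k\le\theta^k$. Let
$$U_j=\tau_K+\sum_{k=k_0}^K\tau_kb_{jk}.$$
Suppose that on each cube $I$ of level $k$ we are given a function $v_I$ with rescaled norm at most $z_I$. We claim that
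$$\Big|\sum_I\int_Iv_I\,g_je\Big|\le C\Big(\sum_Iz_I^2\nu_{jI}\Big)^{1/2}\frac{U_j}{\tau_k}.\tag{11}$$

To see this, take successive differences of piecewise Taylor polynomials. This writes $v_I$ as a sum of terms $\langle c_J,\xi_J\rangle$, over subcubes $J$ of levels $l=k,\dots,K$, plus a remainder. The coefficients satisfy $|c_J|\le Cz_I\tau_l/\tau_k$, and the remainder is bounded by $Cz_I\tau_K/\tau_k$.

At each level, $\sum_{J\subset I}\nu_{jJ}=\nu_{jI}$. By the Cauchy–Schwarz inequality, level $l$ therefore contributes at most $C(\tau_l/\tau_k)\,b_{jl}\,(\sum_Iz_I^2\nu_{jI})^{1/2}$. The remainder is handled in the same way, using $\|e\|\le2$. This proves (11).

We use (11) twice. First take $k=k_0$ and $v_I=W-W(x_I)$. This gives $|\int(W-W_0)g_je|\le C\|g_j\|U_j$. For large $k_0$ we also have $|W-W_0|\le1/16$. Thus
$$\|f-p\|_W^2-\|f-f_j\|_W^2\le R-\tfrac1{16}\|g_j\|^2+C\|g_j\|U_j\le R+CU_j^2.\tag{12}$$

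Second, at level $k$ take $v_I=(W-W(x_I))\langle\mu_{jI},\xi_I\rangle/\nu_{jI}$, for which we may use $z_I=C\theta^k|\mu_{jI}|/\nu_{jI}$. Since $W(x_I)\ge1$,
$$\int We\,r_{jk}\ge b_{jk}^2-C\theta^kb_{jk}U_j/\tau_k.\tag{13}$$

*Step 4: the estimator.* Put
$$\alpha=\tfrac12\min\{\beta,\ 1,\ |2\beta-d/2|\},\qquad a_k=2^{-\alpha(k-k_0)}+2^{-\alpha(K-k)}.$$
Then $\sum_ka_k\le C$ and $\sum_k\theta^{2k}/a_k\le C\theta^{2k_0}$. For a constant $c_*$ to be chosen, define
$$\hat f=p+\hat r,\qquad\hat r=c_*\sum_{j=1}^2\sum_{k=k_0}^K\frac{\tau_k^2}{a_k}\,\hat r_{jk}.$$

Let $r=E\hat r$ and $\mathcal E=\sum_{j,k}\tau_k^2b_{jk}^2/a_k$. The Cauchy–Schwarz inequality, (10) and (13) give
$$U_j^2\le C(\mathcal E+\tau_K^2),\qquad\|r\|_W^2\le Cc_*^2\theta^{2k_0}\mathcal E,\qquad\int Wer\ge c_*\big\{\mathcal E-C\theta^{k_0}(\mathcal E+\tau_K^2)\big\}.$$
Also,
$$E\|f-\hat f\|_W^2=\|f-p\|_W^2-2\int Wer+\|r\|_W^2+E\|\hat r-r\|_W^2 .$$
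Combining these with (10) and (12), the conditional excess risk over either candidate is at most
$$R+\big(C_1-2c_*+Cc_*\theta^{k_0}+Cc_*^2\theta^{2k_0}\big)\mathcal E+C(1+c_*)\tau_K^2+\frac{Cc_*^2}n\Big(\sum_k\frac{\tau_k^22^{kd/2}}{a_k}\Big)^2,$$
where $C_1$ depends only on $\beta$ and $d$.

Choose $c_*=C_1$. Then fix $k_0$ so large that the coefficient of $\mathcal E$ is nonpositive. By the choice of $\alpha$, the last sum is bounded when $\beta>d/4$, and is at most $C2^{K(d/2-2\beta)}$ when $\beta<d/4$. Averaging over the first half of the data, we obtain
$$\psi_n(\mathcal W_\beta)\le C\Big(2^{-2\beta K}+\frac{1+2^{K(d-4\beta)}}n\Big).$$
If $\beta>d/4$, take $K$ so large that $2^{-2\beta K}\le1/n$. If $\beta<d/4$, take $2^{K(d-2\beta)}\asymp n$. These choices give the two stated rates. ∎

## References

Agarwal, A. and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *Conference on Learning Theory*.

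Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50(3):381–393.

Blum, A. and Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185.

Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. *Algorithmic Learning Theory*.

de la Peña, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *The Annals of Probability*, 27(1):537–564.

Freund, Y., Schapire, R. E., Singer, Y. and Warmuth, M. K. (1997). Using and combining predictors that specialize. *ACM Symposium on Theory of Computing*.

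Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *Conference on Learning Theory*.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences*, 119(4).

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *The Annals of Statistics*, 42(1):211–224.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

Rothblum, G. N. and Yona, G. (2021). Multi-group agnostic PAC learnability. *International Conference on Machine Learning*.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*.

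Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *International Conference on Machine Learning*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.

Tsuda, K., Rätsch, G. and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6:995–1018.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Conference on Learning Theory*.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Artificial Intelligence and Statistics*.

Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning*, 106(1):119–141.

Yang, Y. (2001). Adaptive regression by mixing. *Journal of the American Statistical Association*, 96(454):574–588.

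Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *The Annals of Statistics*, 35(6):2450–2473.

Yang, Y. (2008). Localized model selection for regression. *Econometric Theory*, 24(2):472–492.

Zhang, J., Ding, J. and Yang, Y. (2021). Targeted cross-validation. arXiv:2109.06949.

Zhang, Y., Xie, T. and Zhang, X. (2026). Handling covariate shift by model averaging. arXiv:2608.14025.
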